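# Deterministic Sketching of Hamming Distance with Error Correcting in Constant Time per Element

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sketches that restore all mismatches between two streams. The streams have the same length, at most $n$, use an alphabet of size $n^{O(1)}$, and differ in at most $k$ locations. Lipsky and Porat gave a randomized sketch of $O(k\log n)$ bits with $O(\log n)$ time per element and error probability $1/n$.

Our contribution: on a word RAM with $\Theta(\log n)$-bit words, we give an explicit deterministic sketch with $O(k\log n)$ bits of total memory and $O(1)$ worst-case time per element arriving in order. It restores all mismatches without error in time $k\log^{O(1)}n$. Correcting an earlier element takes $O(\log^3k)$ time. A randomized version has the same memory and time per element and error probability $n^{-c}$, for any constant $c$. It takes $O((\log\log n)^3)$ time per correction and $O(k+\log n)$ expected time per query. The hidden constants are very large.

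## 1 Introduction

Copies of a large data set are often nearly equal, and we want to find their differences without storing or sending the copies. In the streaming model each copy is read once and only a small sketch is kept. Given the sketches of $x$ and $y$, where $HD(x,y)\le k$, a query must list all triples $(i,x_i,y_i)$ with $x_i\ne y_i$. Lipsky and Porat [15] call a sketch *fixable* if it also accepts corrections, each giving an earlier location with its old and new symbols. We compare such sketches by:

- The memory used.
- The time for a new element, and for a correction.
- The query time.
- The probability of error.

The main theorem of [15] (Theorem 4.4 there) gives $O(k\log n)$ bits, $O(\log n)$ time per element and error probability $1/n$. Later sketches of this size are mainly of two kinds.

The first kind stores Reed–Solomon syndromes, as in [6]. Clifford, Kociumaka and Porat [7] maintain them in $O(\log^2n)$ time per element or correction and answer queries in $O(k\log^3n)$ time. Barkay, Porat and Shalem [3] give an error-free structure with update time polylogarithmic in $k$. In these sketches every element pays for fast polynomial arithmetic.

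The second kind is based on invertible Bloom lookup tables [11]. Their error probability is reduced in [4, 9], at the price of slower updates. The Stuffed IBLT of Klausen, Pagh and Walzer [13] has $O(1)$ update time, $O(k)$ expected query time and error probability $O(k^{-c})$ for any constant $c$. This error bound reaches $1/n$ only when $k=n^{\Omega(1)}$. They also show that, in a class of peeling algorithms, constant update time forces error $k^{-O(1)}$. The leading constant in the space is studied in [13, 16, 21].

We show that, for elements arriving in order, constant time and zero error can be achieved together. Theorem 3.9 gives a deterministic sketch with $O(k\log n)$ bits, $O(1)$ worst-case time per element and query time $k\log^{O(1)}n$, for every $k\le n$. To our knowledge, these bounds were not known for all $k$ even with error probability $1/n$. The memory is optimal up to a constant factor when $k\le n^{1-\Omega(1)}$ or $|\Sigma|=n^{\Omega(1)}$, since all streams within distance $k$ of a fixed stream need distinct sketches.

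Corrections and queries in this sketch can be slower than in [15]. Theorem 4.3 reduces their cost to $O((\log\log n)^3)$ and expected $O(k+\log n)$, with error probability $n^{-c}$. Unlike [13], we do not obtain constant time for updates in arbitrary order, and our constants are far from practical.

Our starting point is an idea of Christiani and Pagh [5] for the dual problem of generating $k$-independent values. They use expanders to share the cost of polynomial arithmetic among many elements. This gives constant time with $k\log^{O(1)}k$ words, and their problem involves no decoding. With only $O(k)$ words, our expander protects just the segments of the stream that contain few mismatches. The main new part is a sketch and decoder for the remaining segments (Section 3.2).

**The model:** We use a word RAM with $w=\Theta(\log n)$ bits per word and the usual integer arithmetic, shifts and bitwise operations. Symbols are integers in $[0,|\Sigma|)$, where $|\Sigma|\le n^{O(1)}$. Memory bounds include all buffers and tables. By simulating longer words, we assume that $2^w>|\Sigma|$ and that $2^w/n$ exceeds a large constant. Logarithms are binary and at least 1. We write $\tilde O(t)$ for $t\log^{O(1)}t$, and $\mathrm{wt}(z)$ for the number of nonzero entries of $z$.

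## 2 Sketching by Power Sums - First Algorithm

The first algorithm is the known algebraic sketch [3, 6, 7]. We present it over a field of small characteristic, which allows deterministic decoding, using standard packed arithmetic.

**Claim 2.1** *There are a prime $p\equiv1\pmod 4$ with $w\le p\le2w$ and a power of two $e=\Theta(w/\log w)$ such that:*

1. *Polynomials over $\mathbb F_p$ of degree $O(e)$ fit in $O(1)$ words. They can be added, subtracted, multiplied, and reduced modulo a preprocessed monic polynomial in $O(1)$ time.*
2. *An injective map from $w$-bit integers to polynomials of degree less than $e$, sending 0 to 0, can be computed and inverted in $O(1)$ time.*

**Proof.** The prime exists for large $w$ by the prime number theorem for progressions. Let $j=\lfloor\log p\rfloor$ and give each coefficient a slot of $12j$ bits. One integer multiplication then multiplies two polynomials, and every resulting coefficient $c$ is below $2^{5j}$. For such $c$,
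$$\lfloor c/p\rfloor=\big\lfloor c\,\lceil2^{7j}/p\rceil/2^{7j}\big\rfloor .$$
So a multiplication, a shift and a mask give all the quotients at once, and hence all the remainders. Addition and subtraction are similar. To reduce modulo $f$, precompute $g=X^N\operatorname{div}f$. Then $a\operatorname{div}f=(ag)\operatorname{div}X^N$ whenever $\deg a\le N$.

For part 2, cut the integer into $j$-bit digits. A shift and a mask extract the digits in one residue class modulo 12, one per slot. Concatenate the twelve results, and let $e$ be the number of slots rounded up to a power of two. ∎

If $a$ is a quadratic non-residue modulo $p$ and $u$ is a power of two, then $X^u-a$ is irreducible [14, Theorem 3.75]. Let $F=\mathbb F_p[X]/(X^e-a)$. We regard symbols and indices as elements of $F$ by Claim 2.1.

Query times will contain a factor $\xi$, which may be read in either of two ways. For a deterministic query, $\xi=w^{O(1)}$. If the query may toss coins, then $\xi=O(w)$ and the time is expected. The answer never depends on these coins.

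**Claim 2.2** *Let $R=\mathbb F_p[X]/(f)$, where $f$ is monic of degree $O(e)$.*

1. *Given $t$ pairs $(\alpha_i,v_i)\in R^2$, the sums $\sum_iv_i\alpha_i^r$ for $0\le r<4t$ can be computed in $O(t\log^3t)$ time and $O(t)$ words.*
2. *Suppose $R$ is a field. At most one function $J:R\setminus\{0\}\to R$ of weight at most $t$ has prescribed sums $\sum_\alpha J(\alpha)\alpha^r$ for $0\le r<2t$. We can find it, or report that there is none, in time $\tilde O(t)\xi$.*

**Proof.** We use the standard polynomial algorithms in [10]. The sums are the coefficients of the series $\sum_iv_i/(1-\alpha_iY)$. Add the fractions depth first along a balanced tree, and expand the result by Newton iteration. Schönhage–Strassen multiplication takes $O(t\log t\log\log t)$ operations and linear space, which gives part 1.

Part 2 is Reed–Solomon syndrome decoding. The fast Euclidean algorithm finds the fraction, the roots of its denominator give the support, and multipoint evaluation gives the values. Part 1 checks the answer. Apart from root finding, this takes $\tilde O(t)$ field operations, and an inversion costs $O(w)$. Rabin's algorithm finds the roots in expected time $\tilde O(t)w$. Berlekamp's trace algorithm finds them deterministically: for each element $\beta$ of a basis over $\mathbb F_p$, split the current factors by their gcds with $\mathrm{Tr}(\beta Y)-c$ for all $c\in\mathbb F_p$. Since $p\le2w$, this takes $\tilde O(t)w^{O(1)}$ time. ∎

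**The sketch:** For a bound $K$ and a stream $x$ over $F$, keep the sums $\sum_ix_ii^r$ for $0\le r<2K$. A new element or a correction adds a value at one location $i\ge1$. Collect $K$ such updates in a buffer, and add their power sums while the next $K$ updates arrive. Claim 2.2 gives the following.

**Theorem 2.3** *Streams over $F$ of length less than $2^w$ have a deterministic additive sketch of $O(K)$ words with $O(\log^3K)$ worst-case time per element or correction. A stream of weight at most $K$ is recovered from its sketch in time $\tilde O(K)\xi$.*

## 3 Sketching in Constant Time - Second Algorithm

We construct two additive maps. The map $A$ turns a stream into a shorter stream and increases its weight by at most a constant factor. The map $C$ is a sketch of $O(K)$ words. Both take constant time per element, and a stream $z$ of weight at most $K$ can be recovered from $A(z)$ and $C(z)$. After a constant number of applications of $A$, the stream is short enough for the first algorithm.

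**The parameters:** Assume $K_0\le K\le2^{w-8}$, where $K_0$ is a sufficiently large absolute constant. Let

- $L$ be the largest power of 4 with $L^{1000}\le\log K$;
- $m$ be the least power of 4 with $m\ge32K$;
- $\theta=m/L^3$.

We freely use inequalities that hold for large $L$. Tables of $L^{O(1)}$ words fit in our memory, and each number $m/L^j$ used below is a perfect square.

Cut the stream into *blocks* of $m$ locations and *segments* of $L$ blocks, padding the last segment with zeros. A segment of $z$ is *sparse* if its weight is at most $\theta$, and *dense* otherwise.

**The expanders:** For a random permutation $\pi$ of a set $V$, let $\lambda(\pi)$ be the norm of its expected permutation matrix on the vectors orthogonal to the constants. Splitting indicator vectors into their constant and orthogonal parts gives the usual mixing inequality
$$\mathbb E\,|\pi(S)\cap S'|\le\frac{|S||S'|}{|V|}+\lambda(\pi)\sqrt{|S||S'|}.\tag{1}$$

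We use the Gabber–Galil theorem [12, Theorem 8.2]. For every $M$ it gives an explicit list of eight affine permutations of $V=\mathbb Z_M^2$ whose uniformly random member has $\lambda\le5\sqrt2/8$. Call them *basic*.

Let $W_r(V)$ be the list of all $2^{18r}$ products of $6r$ basic permutations. Since $(5\sqrt2/8)^6<1/2$, a uniformly random member has $\lambda\le2^{-r}$. Every member is affine, so it is evaluated in $O(1)$ time once its coefficients are stored.

### 3.1 Sparse segments

The map $A$ is the syndrome map of an expander code [20, 23] whose inner code is itself sparse, as in [1]. The inner decoder is that of Xu and Hassibi [22]. Let $D=L^{36}$, $\tau=4L^{34}$ and $d=148$.

**Claim 3.1** *In time $K^{o(1)}$ we can construct a 0/1 matrix $H$ with $D$ columns, $L^{35}/2$ rows and $d$ ones per column, such that every $v\in F^D$ of weight at most $\tau$ can be recovered from $Hv$. The decoder stops in time $L^{O(1)}$ on every input.*

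**Proof.** We require that every set of $t$ columns, $1\le t\le2\tau$, has ones in more than $3dt/4$ rows. Choose $d$ distinct random rows for each column, one at a time. Within a fixed set of $t$ columns, each choice repeats an earlier row with conditional probability at most $32d/L$. A set that violates the requirement has at least $dt/4$ repeats. So the requirement fails with probability at most
$$\sum_{t\ge1}\big(L^{36}\,2^d\,(32d/L)^{37}\big)^t<1 .$$
Exhaustive search finds $H$ in time $2^{O(D\log D)}=K^{o(1)}$. For every such set of $t$ columns, more than $dt/2$ rows meet exactly one column of the set.

The decoder looks for a column such that more than $d/2$ of its rows hold the same nonzero value. It adds this value to its estimate of that coordinate, updates the syndrome, and repeats. Each step decreases the number of nonzero rows, which bounds the time.

Suppose $\mathrm{wt}(v)\le\tau$. Then there are never more than $d\tau$ nonzero rows, so the remaining error never has weight exactly $2\tau$. Its weight changes by at most one per step, and therefore stays below $2\tau$. While the error is nonzero, some column of its support has more than $d/2$ rows to itself, so another step is possible. Hence the decoder stops at $v$. ∎

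**The map $A$:** Let $|V|=m/L^{35}$, and let $\pi_1,\dots,\pi_D$ be the list $W_r(V)$ with $2^{-r}=L^{-2}$. Form a bipartite graph on two copies of $V$, in which edge $(v,j)$ joins $v$ on the left to $\pi_j(v)$ on the right. Identify its $Lm$ edges with the locations of a segment.

At every vertex, on both sides, apply $H$ to the $D$ incident values, ordered by $j$. This gives $m$ values for the segment. The stream $A(z)$ is the concatenation of these values over all segments. Each location contributes to $2d=296$ values, so $\mathrm{wt}(A(z))\le296\,\mathrm{wt}(z)$.

We accumulate the values of the current segment in an array. Meanwhile we output and clear the array of the previous segment, one value after every $L$ input elements. This takes $O(m)$ words and $O(1)$ worst-case time per element.

**Lemma 3.2** *Let $\mathrm{wt}(z)\le K$. From the nonzero entries of $A(z)$ we can compute, in time $\tilde O(K)$, a stream $z'$ such that $z-z'$ vanishes on the sparse segments of $z$ and $\mathrm{wt}(z-z')\le2\,\mathrm{wt}(z)$.*

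**Proof.** In each segment, perform $\log m+1$ rounds, alternating between the two sides. A round applies Claim 3.1 at those vertices of one side whose syndrome is nonzero, and subtracts the results. If the final estimate for the segment has weight greater than $\theta$, replace it by zero.

Consider a sparse segment and put $\lambda=L^{-2}$. A round clears every vertex with at most $\tau$ erroneous edges. After the first round, all errors therefore touch a set $S$ of left vertices with $|S|\le\theta/\tau\le\lambda|V|$. Let $S'$ be the set of right vertices with more than $\tau=4\lambda D$ erroneous edges. By (1),
$$4\lambda D|S'|\le\lambda D\big(|S'|+\sqrt{|S||S'|}\big),$$
so $|S'|\le|S|/9$. After the second round all errors touch $S'$. The argument repeats in every round, so the segment is recovered. In a dense segment we add at most $\theta$ errors, which is less than the weight of the segment.

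Store all vectors sparsely in search trees. In a sparse segment of weight $t$, a round visits at most $tL^{O(1)}$ vertices. The same holds in a dense segment, since there $m<L^3t$. This gives the time bound. ∎

### 3.2 Dense segments

There are at most $K/\theta\le L^3$ dense segments, but they may contain all the mismatches, and we do not know where they are. We encode every element into short pieces, held in separate *lanes*, and move each lane by its own permutations. Spreading encoded pieces by an expander goes back to Alon, Edmonds and Luby [2]. Here all lanes must move together in constant time per element, so they take only a constant number of steps between consecutive blocks.

Let $b=L^{641}$, and let $h=2^s$ be the least power of two with $h\ge\log^3b$. Then $s=O(\log\log L)$ and $32h\le L$. Cut each segment into *runs* of $h$ blocks. A location is a triple $(T,t,i)$, meaning offset $i\in[m]$ of block $t\in[h]$ of run $T$.

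Each run will be folded into $m$ *cells*. We write the set of cells as $[m]=U\times[b]$, and call $\{v\}\times[b]$ *bucket* $v$.

**The permutations:** A seed $\omega$ has two independent parts.

The first part is a table of permutations $\varphi_{\nu,j}\in W_8([m])$, for $0\le\nu\le s$ and $0\le j<s$. For $t\in[h]$, write $t-1=(a-1)s+j$ with $0\le j<s$. Put $\sigma_t=\varphi_{\nu(a),j}$, where $2^{\nu(a)}$ is the largest power of two dividing $a$. The function $\nu$ is the familiar conflict-free coloring of intervals [8].

The second part is a pair $(c_0,c_1)\in\mathbb F_Q^2$, where $Q=L^{306}$. The list $W_r(U)$ with $2^{-r}=L^{-17}$ has $Q$ members, which we name $\psi_c$ for $c\in\mathbb F_Q$. Fix a coloring $\chi:[b]\to\mathbb F_Q$ with classes of equal size, and put
$$\rho(v,g)=\big(\psi_{c_0+c_1\chi(g)}(v),\,g\big).$$

Under seed $\omega$, location $(T,t,i)$ goes to the cell
$$\pi_{\omega,t}(i)=\rho\,\sigma_h\cdots\sigma_{t+1}(i).$$
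The number of seeds is $\Delta=2^{144s(s+1)}Q^2$. It is a power of two, and $\Delta\le L^{613}$. The algorithm uses all seeds at once, and probabilities over $\omega$ occur only in the analysis.

**The lanes:** Let $u=16e/\Delta$. Since $\Delta\le w^{0.613}$, this is a power of two and at least 2. Give the seeds distinct non-residues $a_\omega\in\mathbb F_p$, and let $F_\omega=\mathbb F_p[X]/(X^u-a_\omega)$. By the Chinese remainder theorem,
$$R=\mathbb F_p[X]\Big/\prod_\omega(X^u-a_\omega)\;\cong\;\prod_\omega F_\omega .$$
The field $F_\omega$ is *lane* $\omega$. The modulus has degree $16e$, so arithmetic in $R$ takes constant time. Multiplication by a stored idempotent keeps any chosen set of lanes and clears the others.

An element of $F$ is a polynomial of degree less than $e$, and we regard it as an element of $R$. This embedding is additive.

**Claim 3.3** *Distinct elements of $F$ agree in fewer than $\Delta/16$ lanes. Given one value per lane, we can find the element of $F$ that agrees with at least $3\Delta/4$ of them, if it exists, in time $L^{O(1)}w$.*

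**Proof.** Write the element as $\sum_{j<u}X^jP_j(X^u)$, where $\deg P_j<e/u=\Delta/16$. Its value in lane $\omega$ is $\sum_jX^jP_j(a_\omega)$. We thus have $u$ Reed–Solomon codewords of length $\Delta$ over $\mathbb F_p$, which gives the bound on agreements. Decode each of them by the Berlekamp–Welch algorithm, and check the result. ∎

**The locators:** A lane is too short to hold the index of a run. Regard $T$ as a polynomial of degree less than $e$, and note that $b<p$. For $g\in[b]$ define the *locator*
$$\alpha(T,g)=\big(T\bmod(X^{u/2}-g)\big)+gX^{u/2}.$$
It is nonzero and has degree less than $u$, so it has the same representation in every lane. It also determines $g$.

Let $\kappa=2e/u=\Delta/8$, so that $\kappa\le L^{-28}b$. Expanding $T$ in powers of $X^{u/2}$, as in Claim 3.3, shows that any $\kappa$ of its locators determine it by interpolation, in time $L^{O(1)}w$. In particular, two different runs share fewer than $\kappa$ locators.

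**The sketch $C$:** It consists of $4m$ elements $C[v,r]\in R$, for $v\in U$ and $0\le r<4b$, initially zero. For each run $T$:

1. Set $Z\leftarrow0\in R^m$.
2. For $t=1,\dots,h$, permute each lane of $Z$ by its own $\sigma_t$, and then add block $t$ to $Z$.
3. Permute each lane of $Z$ by its own $\rho$. Call the result $Z_T$.
4. Add $\sum_gZ_T[v,g]\,\alpha(T,g)^r$ to $C[v,r]$, for all $v$ and $r$.

Write $Z_{T,\omega}$ for lane $\omega$ of $Z_T$. Its entry at a cell is the sum in $F_\omega$ of the elements of run $T$ that go to that cell under $\omega$.

**Claim 3.4** *The map $C$ is additive. It is maintained in $O(K)$ words, with $O(1)$ worst-case time per element. Adding a value at an arbitrary location takes $O(\log^2K)$ time.*

**Proof.** Every step is additive. Suppose each lane is to be moved by one of the basic permutations $\beta_1,\dots,\beta_8$. Let $\varepsilon_j$ be the idempotent of the lanes that use $\beta_j$. The result is $\sum_j\varepsilon_j\,\beta_j(Z)$, which takes constant time per cell.

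The permutations $\sigma_t$ consist of 48 such steps, so a block costs $O(m)$. The permutations $\rho$ consist of $O(\log L)$ such steps on each set $U\times\{g\}$. Only $L^{O(1)}$ idempotents are needed, and we precompute them. By Claim 2.2, step 4 costs $O(m\log^3b)$. Steps 3 and 4 therefore cost $O(mh)$ per run.

Process each block while the next block arrives. Perform steps 3 and 4 in separate arrays during the following $h$ blocks. This needs a constant number of arrays of length $m$.

To add a value at one location, find its cell in each lane and update the $4b$ sums of that bucket in that lane. This costs $O(\Delta b)=O(L^{1254})=O(\log^2K)$. ∎

For the rest of this subsection, let $z$ be a stream with $\mathrm{wt}(z)\le2K\le m/16$ that is nonzero in at most $L^4$ runs. Call these runs *active*. The arrays $Z_T$ now refer to $z$.

A location is *crowded* if, in more than $\Delta/8$ lanes, it shares its cell with another location of its run at which $z$ is nonzero. A crowded location may itself hold zero.

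**Claim 3.5** *At most $\mathrm{wt}(z)/16$ locations are crowded.*

**Proof.** Fix a run. Distinct locations of one block never share a cell. For $t<t'$, locations $(t,i)$ and $(t',i')$ share a cell exactly when $\sigma_{t'}\cdots\sigma_{t+1}(i)=i'$.

These $t'-t$ steps use $\min(t'-t,s)$ different values of $j$. For each such $j$, the values of $a$ form an interval, and the maximum of $\nu$ on an interval is attained only once. Hence at least $\min(t'-t,s)$ entries of the table occur exactly once in the product. Condition on all other entries. The expected matrix of the product is then the product of the expected matrices. Averaging over the conditioning gives
$$\lambda(\sigma_{t'}\cdots\sigma_{t+1})\le\lambda_{t,t'}:=2^{-8\min(|t'-t|,\,s)}.$$
Put $\lambda_{t,t}=0$. The symmetric matrix $(\lambda_{t,t'})$ has row sums at most $2/255+h2^{-8s}\le1/64$, so its norm is at most $1/64$.

Let $B$ and $S$ be the crowded and the nonzero locations of the run, and let $B_t,S_t$ be their parts in block $t$. Count pairs sharing a cell in a random lane. By (1),
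$$\frac{|B|}8\le\sum_{t\ne t'}\Big(\frac{|B_t||S_{t'}|}m+\lambda_{t,t'}\sqrt{|B_t||S_{t'}|}\Big)\le\frac{|B|}{16}+\frac{\sqrt{|B||S|}}{64}.$$
Thus $|B|\le|S|/16$. Sum over the runs. ∎

The *load* of a pair $(\omega,v)$ is the number of pairs $(T,g)$ such that some nonzero location of run $T$ goes to cell $(v,g)$ under $\omega$. The pair is *overloaded* if its load exceeds $2b$.

**Claim 3.6** *At most an $L^{-24}$ fraction of the pairs $(\omega,v)$ are overloaded.*

**Proof.** Fix the first part of the seed. Let $\mu(v,g)$ count the runs that have a nonzero location in cell $(v,g)$ just before $\rho$ is applied. Then $\mu\le L^4$ and $\sum\mu\le m$. Put
$$\mu_c(v)=\sum_{g:\chi(g)=c}\mu(v,g)\le L^4b/Q,\qquad\bar\mu(v)=\sum_c\mu_c(v)\le L^4b.$$
The average $\mu_*$ of $\bar\mu$ over $U$ is at most $b$.

The load of bucket $v$ is $\sum_c\mu_c(\psi^{-1}_{c_0+c_1c}(v))$. For random $(c_0,c_1)$, its $Q$ terms are pairwise independent, so its variance is at most $L^8b^2/Q$.

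The vector of expected loads is $\bar\mu$ multiplied by the expected matrix of a random $\psi_c$. Its mean squared distance from the constant $\mu_*$ is therefore at most $L^{-34}L^8b^2$. For random $v,c_0,c_1$ we get
$$\mathbb E\,(\text{load}-\mu_*)^2\le L^8b^2\,(1/Q+L^{-34})\le2L^{-26}b^2 .$$
Markov's inequality completes the proof. ∎

**Estimating $z$ from $C(z)$:** We identify the runs from their locators by list recovery, a tool used for sparse recovery in [18]. Our lists are short enough for exhaustive search. Let $\eta=L^{-9}$.

1. For each $(\omega,v)$, apply part 2 of Claim 2.2, with $t=2b$, to lane $\omega$ of the sums $C[v,\cdot]$. Call the resulting function $J_{\omega,v}$. If there is none, set $J_{\omega,v}=0$.
2. Call a nonzero polynomial $\alpha$ of degree less than $u$ *popular* if $J_{\omega,v}(\alpha)\ne0$ for at least an $\eta$ fraction of the pairs $(\omega,v)$. Call a run a *candidate* if at least $\eta b$ of its locators are popular. Since $\eta b\ge\kappa$, we find all candidates by trying to interpolate every set of $\kappa$ popular polynomials.
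3. Set $\hat Z_{T,\omega}[v,g]=J_{\omega,v}(\alpha(T,g))$ for candidates $T$. For all other runs, $\hat Z_{T,\omega}$ is implicitly zero.
4. For each location $(T,t,i)$ of a candidate, apply Claim 3.3 to the $\Delta$ values $\hat Z_{T,\omega}[\pi_{\omega,t}(i)]$. Output the element found, if any. All other locations get zero.

**Claim 3.7** *There are fewer than $4L^{18}$ candidates. Over all runs, lanes and cells, $\hat Z$ differs from $Z$ in at most $L^{-4}\Delta m$ entries.*

**Proof.** Every $J_{\omega,v}$ has weight at most $2b$, so at most $2b/\eta$ polynomials are popular. Suppose there were $N=4/\eta^2=4L^{18}$ candidates. Since $N\kappa<\eta b$, together they would have at least
$$N\eta b-N^2\kappa/2>N\eta b/2=2b/\eta$$
popular locators, a contradiction.

If $(\omega,v)$ is not overloaded, then by the uniqueness in Claim 2.2,
$$J_{\omega,v}(\alpha)=\sum_{(T,g):\,\alpha(T,g)=\alpha}Z_{T,\omega}[v,g].$$
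Fix any run $T$. It shares its locator with another active run for at most $L^4\kappa\le L^{-24}b$ values of $g$. Together with Claim 3.6, this shows that
$$J_{\omega,v}(\alpha(T,g))=Z_{T,\omega}[v,g]\tag{2}$$
for all but a $2L^{-24}$ fraction of the $\Delta m$ triples $(\omega,v,g)$. This bounds the wrong entries of a candidate.

If $T$ is not a candidate, its wrong entries are its nonzero entries, so we may assume that $T$ is active. Triples with $\alpha(T,g)$ popular form less than an $\eta$ fraction. Nonzero entries that satisfy (2) and have an unpopular locator also form less than an $\eta$ fraction, by the definition of popularity. The total number of wrong entries, divided by $\Delta m$, is thus at most
$$4L^{18}\cdot2L^{-24}+L^4\,(2L^{-24}+2L^{-9})\le L^{-4}.\qquad∎$$

**Lemma 3.8** *Let $z$ have weight at most $2K$ and be nonzero in at most $L^4$ runs. The procedure above takes time $\tilde O(K)\xi$, and its output $z'$ satisfies*
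$$\mathrm{wt}(z-z')\le\mathrm{wt}(z)/16+\theta/4 .$$
*If $z=0$, then $z'=0$.*

**Proof.** Call a location *spoiled* if its entry of $\hat Z$ is wrong in more than $\Delta/8$ lanes. Each entry belongs to exactly $h$ locations. By Claim 3.7, at most $8hm/L^4\le\theta/4$ locations are spoiled.

If a location is neither crowded nor spoiled, then $\hat Z$ shows its true value in at least $3\Delta/4$ lanes. In a candidate run, Claim 3.3 finds this value. In any other run, the value agrees with zero in these lanes, so it is zero, and the output is again correct. Claim 3.5 now gives the bound. If $z=0$, there are no candidates.

Step 1 decodes $\Delta m/b$ instances of size $O(b)$. The popular polynomials are found by sorting. There are at most $2L^{650}\le2(\log K)^{0.65}$ of them, so step 2 tries at most $K$ subsets. Steps 3 and 4 treat $L^{O(1)}m$ locations. Each subset or location costs $L^{O(1)}w$. ∎

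### 3.3 Combining the two maps

**Recovering $z$ from $A(z)$ and $C(z)$:** Let $\mathrm{wt}(z)\le K$. Repeat the following $\lceil\log K\rceil+1$ times, and output the sum of all the estimates.

1. Compute the estimate of Lemma 3.2, and subtract its images from $A(z)$ and $C(z)$.
2. Compute the estimate of Lemma 3.8, and subtract its images in the same way.

Suppose a repetition starts with a remaining error of weight $t\le K$. If $t\le\theta$, step 1 removes it completely, and all later estimates are zero. Otherwise, step 1 leaves weight at most $2t$, inside at most $L^3$ segments and hence at most $L^4$ runs. Step 2 then leaves weight at most $t/8+\theta/4\le t/2$. So $z$ is recovered exactly, in total time $\tilde O(K)\xi$.

**Theorem 3.9** *Let $1\le k\le n$ and $|\Sigma|\le n^{O(1)}$. On a word RAM with $\Theta(\log n)$-bit words, a deterministic algorithm maintains a fixable sketch of a stream of length at most $n$ in $O(k\log n)$ bits of memory. After $O(k)+\log^{O(1)}n$ preprocessing time, it takes $O(1)$ worst-case time per element arriving in order, and $O(\log^3k)$ worst-case time per correction.*

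*From the sketches of any two streams $x,y$ of equal length with $HD(x,y)\le k$, it outputs all triples $(i,x_i,y_i)$ with $x_i\ne y_i$, without error. The query takes $k\log^{O(1)}n$ deterministic time, or $\tilde O(k)\log n$ expected time if it may toss coins.*

**Proof.** It suffices to give an additive sketch of streams over $F$ that recovers every stream of weight at most $k$. Indeed, as in [15], we sketch both the symbols and their squares. Subtracting the sketches and decoding gives $x_i-y_i$ and $x_i^2-y_i^2$. At a mismatch these give $x_i+y_i$, and hence both symbols, because $p$ is odd.

If $k<K_0$, use Theorem 2.3. Otherwise let $k_j=296^jk$ for $0\le j\le3000$. Our assumption on $w$ gives $k_j\le2^{w-8}$. Let $A_j,C_j,L_j$ be the maps and the parameter for the bound $k_j$. Define
$$x^{(0)}=x,\qquad x^{(j+1)}=A_j(x^{(j)}).$$
All these streams are shorter than $2^w$. We maintain $C_j(x^{(j)})$ for $j<3000$, and the sketch of Theorem 2.3, with bound $k_{3000}$, for the last stream. This takes $O(k)$ words. Preprocessing clears the arrays, finds the matrices $H$, and computes $\log^{O(1)}n$ constants for the arithmetic and the permutations.

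Each level except the last takes constant time per element. Consecutive elements reach the last level at least $\prod_{j<3000}L_j$ input elements apart. Since $L_j\ge(\log k)^{1/1000}/4$, this gap is $\Omega(\log^3k)$. We spread the $O(\log^3k)$ work of the last level over the gap.

A correction at level $j$ is added directly to $C_j$ by Claim 3.4, and causes 296 corrections at level $j+1$. By additivity, it does not matter whether the affected elements are still in a buffer. The last level first completes the update in progress. The total time is $O(\log^3k)$.

At a query, we copy the memory and complete the pending work level by level, padding with zeros. This takes $\tilde O(k)$ time. Let $z^{(j)}=x^{(j)}-y^{(j)}$, so that $\mathrm{wt}(z^{(j)})\le k_j$. Theorem 2.3 recovers $z^{(3000)}$. For $j=2999,\dots,0$, we then know both $A_j(z^{(j)})=z^{(j+1)}$ and $C_j(z^{(j)})$, and the procedure above recovers $z^{(j)}$. The total time is $\tilde O(k)\xi$. ∎

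For a small alphabet, a word of packed symbols can be treated as one symbol, since at most $k$ words differ. A packed stream is therefore sketched in constant time per word.

## 4 Fast Corrections and Queries - Third Algorithm

We now allow error probability $n^{-c}$, for a constant $c\ge1$. The two sketches share their random choices, and the streams do not depend on these choices. Following [4], we combine a fast table with a slower backup that is rarely decoded.

We may assume that $n$ is large, since otherwise Theorem 3.9 suffices. Fix a prime $P>\max(n^{c+3},2|\Sigma|^2)$ of $O(\log n)$ bits, and let $\ell=\lceil(c+4)\log n\rceil$.

**The backup:** If $k\le\ell^2$, use Theorem 3.9. Otherwise let $B=\lceil k/\ell\rceil$, and pick a random polynomial $f$ over $\mathbb F_P$ of degree less than $\ell$. Cut the stream into rows of $B$ elements. Send offset $i$ of row $t$ to substream $(i+f(t))\bmod B$. Each substream receives one element of each complete row, in order. Sketch each substream by Theorem 3.9 with bound $5\ell$.

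**Claim 4.1** *The backup takes $O(k)$ words, $O(1)$ worst-case time per element and $O(\log^3\ell)$ worst-case time per correction. If $HD(x,y)\le k$, then for all but an $n^{-c-3}$ fraction of the choices of $f$, it restores all mismatches in expected time $\tilde O(k)\log n$.*

**Proof.** The case $k\le\ell^2$ is immediate. Otherwise the memory is $O(B\ell)=O(k)$ words. Since $B>\ell$, we can evaluate $f(t+1)$ while row $t$ arrives.

Collect corrections in batches of $\ell$. Multipoint evaluation [10] finds their substreams in $O(\ell\log^3\ell)$ time and $O(\ell\log\ell)=O(k)$ words. Applying them takes the same time. We spread this work over the next batch.

The number $N$ of mismatches in a fixed substream is a sum of $\ell$-wise independent indicators, one for each row. Its mean is at most $2k/B\le2\ell$. By the moment argument of [19],
$$\Pr(N\ge5\ell)\le\frac{\mathbb E\binom N\ell}{\binom{5\ell}\ell}\le\frac{(2\ell)^\ell}{(4\ell)^\ell}=2^{-\ell}.$$
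So all $B\le n$ substreams satisfy their bound, except with probability $n^{-c-3}$. In that case we apply the pending corrections and decode all substreams. One evaluation of $f$ per mismatch gives its original location. ∎

**The fast table:** We use the following case of [13, Theorem 1]. Let $k$ exceed an absolute constant, and let $P\ge\max(2M+1,k)$ be prime. Integer vectors indexed by $\mathbb F_P$ have a randomized linear sketch of $O(k\log P)$ bits, with $O(1)$ update time and $O(k)$ expected decoding time. It recovers a vector with at most $k$ nonzero entries, each of absolute value at most $M$, with probability $1-O(k^{-2})$. No ideal hash functions are assumed.

We keep such a table for the symbols and another for their integer squares, with $M=|\Sigma|^2$. If $k$ is too small, we raise the capacity to the required constant.

**The check:** Pick a random $\zeta\in\mathbb F_P\setminus[n]$. For each of the two vectors $v$, maintain
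$$\Phi(v)=\sum_i\frac{v_i}{\zeta-i}\in\mathbb F_P .$$
This is the logarithmic derivative of the characteristic polynomial used in [17]. We store it as a numerator and a denominator, so an update takes $O(1)$ time and no inversion.

**Claim 4.2** *Let $z\ne z'$ be integer vectors on $[n]$, independent of $\zeta$, each of weight at most $k$ and with entries of absolute value at most $M$. Then $\Pr(\Phi(z)=\Phi(z'))\le2k/(P-n)$.*

**Proof.** Since $P>2M$, the vectors differ modulo $P$. So $\Phi(z-z')$ is a nonzero rational function of $\zeta$, and its numerator has degree less than $2k$. ∎

**Finding the mismatches:** Subtract the fast tables and decode the two differences. Accept the results if both have the form required in Claim 4.2 and match the differences of the stored values of $\Phi$. This test takes $O(k)$ time, and the symbols then follow as in Theorem 3.9. If the test fails, decode the backup, stopping after $n^{c+3}$ steps.

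**Theorem 4.3** *Let $1\le k\le n$ and $|\Sigma|\le n^{O(1)}$, and let $c\ge1$ be a constant. On a word RAM with $\Theta(\log n)$-bit words, streams of length at most $n$ have a randomized fixable sketch of $O(k\log n)$ bits, including the shared randomness. It takes $O(1)$ worst-case time per element arriving in order, and $O((\log\log n)^3)$ worst-case time per correction.*

*For any fixed streams $x,y$ of equal length with $HD(x,y)\le k$, a query takes $O(k+\log n)$ expected time. It outputs exactly the triples $(i,x_i,y_i)$ with $x_i\ne y_i$, with probability at least $1-n^{-c}$.*

**Proof.** The memory and update bounds were shown above. The query can be wrong in three ways.

- A wrong result passes the check. By Claim 4.2, this has probability $O(n^{-c-2})$.
- The polynomial $f$ is bad. By Claim 4.1, this has probability at most $n^{-c-3}$.
- The polynomial is good, but the backup is stopped. Its expected time is $O(n^2)$, so this has probability $O(n^{-c-1})$.

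The sum is less than $n^{-c}$ for large $n$.

The backup is decoded only if a fast table fails. This has probability $O(k^{-2})$, independently of the backup. Bad choices of $f$ contribute $O(1)$ to the expected time, because of the step limit. The expected query time is therefore
$$O(k)+O(k^{-2})\cdot\tilde O(k)\log n=O(k+\log n).\qquad∎$$

## 5 Summary and Open Problem

For polynomial alphabets and elements arriving in order, we showed that $k$ mismatches can be restored from deterministic sketches of $O(k\log n)$ bits that take constant time per element on a word RAM. Compared with the main theorem of [15], this removes both the logarithmic time per element and the probability of error.

The order of arrival is essential to our construction, since a whole block shares each step of the lanes. We leave open whether corrections can also take constant time in $O(k)$ words for every $k$, even with error probability $1/n$. It would also be useful to find a construction with moderate constants.
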